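# The cost of changing the kernel in sparse RBF networks: sharp dimension dependence, kernel hierarchy, and finite accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Pieper and Tian proved that, under mild assumptions, sparse radial basis function (RBF) networks with trainable centers and radii generate the same Besov space for every kernel. We determine how far this kernel independence can be made uniform in the dimension $d\ge2$. Fix the exponent $\gamma\ge0$ of the radius prefactor and a Matérn order $\nu>\gamma/2$. On every bounded Lipschitz domain, the best constant that bounds the Matérn network norm by the Gaussian network norm has exact order $\sqrt d\,2^{d/2}$. Consequently, no choice of Besov norm gives subexponential equivalence constants for both kernels. Our other results concern the conversion of a neuron whose radius tends to zero. For Gaussian kernels, and for Matérn, inverse multiquadric and Wendland kernels of order proportional to $d$, we find every pairwise conversion cost up to a polynomial factor. We also show that approximating a Gaussian neuron to relative uniform accuracy $\varepsilon$ by Matérn neurons of fixed order costs $\varepsilon^{-1+o(1)}$ when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$. All costs are $\ell^1$ norms of outer weights.

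## 1. Introduction

In classical kernel methods, the kernel determines the function space. The situation changes when the radii are trained and the outer weights carry an $\ell^1$ penalty, as in the SparseRBFnet solver for partial differential equations [12]. Shao, Pieper and Tian [13] showed that the resulting variation space is the Besov space $B^s_{1,1}(D)$ for a broad class of kernels. Their examples are the Gaussian, Matérn, inverse multiquadric and Wendland families.

The training problem depends on the value of the variation norm, because this norm is the penalty. The theorem in [13] gives no information on the size of the equivalence constants. This raises three questions. Can the constants be bounded polynomially in the dimension? If they cannot, which kernels are the more economical ones? Does a difference remain when only finite accuracy is required?

This work shows that the constants can be exponential even for the standard kernels, and identifies their growth through matching upper and lower bounds.

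### 1.1. Related studies

**1.1.1. Besov spaces and superpositions of kernels.** The description of Besov spaces by translated and dilated bumps goes back to Meyer [11]. Bases and approximation rates for such dictionaries were obtained by Kyriazis and Petrushev [9], Hangelbroek and Ron [4], and Hamm and Ledford [3]. These works, like [13], treat the dimension as fixed.

**1.1.2. Comparison of variation norms.** The closest earlier result on dimension dependence is due to Kainen, Kůrková and Sanguineti [7], who build on Girosi and Anzellotti [2]. They bound the Gaussian variation of Bessel potentials, that is, of Matérn kernels, by writing them as Gaussian scale mixtures. The upper bound in (3.2) below uses their argument. Our main concern is the opposite direction. For ridge networks, embeddings between the spaces of different activations are constructed in [5], and sharp Besov embeddings are given in [10]. To our knowledge, the dimension dependence of the optimal constants between the RBF norms considered here has not been determined before.

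**1.1.3. Techniques.** Bounding a variation norm from below by a test function is standard [8], and rescaled test functions appear, for example, in [10]. The Mellin calculus for fractional Laplacians of radial functions is developed by Dyda, Kuznetsov and Kwaśnicki [1]. We apply it with complex orders whose imaginary part is comparable to $d$. The contour argument in Appendix B is of the kind used for analytic semigroups [6].

### 1.2. Organization of the manuscript

Section 2 introduces the networks and kernels. Section 3 states the main results. Section 4 develops the symbol calculus behind them, and Section 5 concludes. The proofs are in Appendices A–D.

*Summary of Contributions.* Throughout, the prefactor exponent $\gamma\ge0$ is fixed.

- For a fixed Matérn order $\nu>\gamma/2$, the Gaussian-to-Matérn constant has exact order $\sqrt d\,2^{d/2}$ on every bounded Lipschitz domain (Theorem 2).
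- For neurons of vanishing radius, a max–min formula gives the exponential rate of every conversion among the four families, with orders proportional to $d$ (Theorem 4). It ranks Wendland kernels ahead of the Gaussian, and the Gaussian ahead of Matérn and inverse multiquadric kernels.
- For neurons of vanishing radius and fixed $\nu$, we determine the Gaussian-to-Matérn cost at small accuracy $\varepsilon\ge e^{-\pi d/4}$, up to powers of $\log(1/\varepsilon)$ (Theorem 6).

## 2. Networks, Kernels and Function Spaces

### 2.1. Problem setup

Let $d\ge2$, $n=d/2$ and $s=d+\gamma$. Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\sigma_{\max}>0$. Both may depend on $d$. We identify a radial function with its profile and write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$. As in [13], the neurons and the network norm are
$$
\phi_{y,\sigma}(x)=\sigma^\gamma\phi\Big(\frac{x-y}{\sigma}\Big),\qquad
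\|u\|_\phi=\inf\Big\{\|\mu\|:\ u=\int\phi_{y,\sigma}\,d\mu(y,\sigma)\text{ on }D\Big\}.
$$
Here $\mu$ is a finite signed measure on $\mathbb R^d\times(0,\sigma_{\max}]$ and $\|\mu\|$ is its total variation. For a finite network, $\|\mu\|$ is the $\ell^1$ norm of the outer weights.

**Assumption 1** (Admissible kernels). The radial function $\phi$ is continuous and belongs to $B^s_{1,1}(\mathbb R^d)$. Moreover, $\widehat\phi\in W^{k,1}(\mathbb R^d)$ for some $k>d$, and $\widehat\phi$ is bounded below by a positive constant near the origin.

By [13, Theorem 3], for every admissible kernel the norm $\|\cdot\|_\phi$ is equivalent to the norm of $B^s_{1,1}(D)$. For two admissible kernels, define
$$
\kappa(\psi\to\phi)=\sup_{u\ne0}\frac{\|u\|_\phi}{\|u\|_\psi},\qquad
\kappa_0(\psi\to\phi)=\limsup_{\sigma\to0}\ \sup_y\|\psi_{y,\sigma}\|_\phi .
$$
The first quantity is the optimal equivalence constant. The second is the cost of converting a narrow neuron, for which the cutoff $\sigma_{\max}$ is inactive. Since $\kappa_0\le\kappa$, every lower bound for $\kappa_0$ also applies to $\kappa$.

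The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\gamma$ and on the kernel families. They do not depend on $d$, $D$ or $\sigma_{\max}$. The notation $X^{O(1)}$ means a factor between $X^{-C}$ and $X^C$.

### 2.2. The kernels

**Example 1** (*Gaussian*). The kernel $G(\rho)=e^{-\rho^2/2}$ is admissible. So is a scale mixture $\mathbb E\,G(\cdot/\Sigma)$ with $\mathbb E[\Sigma^{-\gamma}+\Sigma^{d+1}]<\infty$. Indeed, for fixed $d$, the $B^s_{1,1}$ norm of $G(\cdot/\sigma)$ is at most a multiple of $\sigma^{-\gamma}+\sigma^d$. The $W^{d+1,1}$ norm of its Fourier transform is at most a multiple of $1+\sigma^{d+1}$.

Let $Z_a$ denote a random variable with density $t^{a-1}e^{-t}/\Gamma(a)$ on $(0,\infty)$.

**Example 2** (*Matérn*). The kernel
$$
M_\nu(\rho)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\,\rho)^\nu K_\nu(\sqrt{2\nu}\,\rho)
$$
is the mixture with $\Sigma^2=Z_\nu/\nu$. It is therefore admissible for $\nu>\gamma/2$, in every dimension.

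**Example 3** (*Inverse multiquadric*). The kernel $Q_\beta(\rho)=(1+\rho^2)^{-\beta}$ is the mixture with $\Sigma^2=1/(2Z_\beta)$. It is admissible for $\beta>(d+1)/2$.

**Example 4** (*Wendland*). For an integer $\ell>s/2$, let $W_\ell(\rho)=0$ for $\rho\ge1$ and
$$
W_\ell(\rho)\propto\int_\rho^1r(r^2-\rho^2)^{\ell-1}(1-r)^{\lfloor n\rfloor+\ell+1}\,dr\quad(\rho\le1),\qquad W_\ell(0)=1.
$$
This kernel is nonnegative and belongs to $C_c^{2\ell}(\mathbb R^d)$ [14, Chapter 9]. Since $2\ell>s$, it is admissible.

The parameters are always assumed to lie in these ranges.

## 3. Kernel Dependence in High Dimensions

### 3.1. The sharp constant for Matérn kernels of fixed order

**Theorem 2.** *Fix $\gamma\ge0$ and $\nu>\gamma/2$. For all $d\ge2$, all bounded Lipschitz domains $D$ and all $\sigma_{\max}>0$,*
$$
\kappa(G\to M_\nu)\asymp\kappa_0(G\to M_\nu)\asymp\sqrt d\;2^{d/2}, \tag{3.1}
$$
*whereas*
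$$
\kappa_0(M_\nu\to G)=\nu^{\gamma/2}\,\frac{\Gamma(\nu-\gamma/2)}{\Gamma(\nu)} . \tag{3.2}
$$

The upper bound in (3.1) is attained by Matérn neurons with the same radius as the Gaussian they replace. The lower bound shows that, in the worst case, training the radii saves at most a constant factor.

**Remark 3.** Renorming the Besov space cannot remove the exponential. Suppose that a norm $\|\cdot\|_X$ satisfies $a_\phi\|u\|_X\le\|u\|_\phi\le b_\phi\|u\|_X$ for $\phi=G$ and $\phi=M_\nu$. Then
$$
\frac{b_G}{a_G}\cdot\frac{b_{M_\nu}}{a_{M_\nu}}\ \ge\ \kappa(G\to M_\nu)\,\kappa(M_\nu\to G)\ \gtrsim\ \sqrt d\;2^{d/2}.
$$

### 3.2. Exponential rates for the four families

The examples in [13] have orders that grow with $d$. To treat them, define
$$
I_\theta(t)=\int_0^{|t|}\arctan\frac u\theta\,du\quad(\theta>0),\qquad I_0(t)=\frac\pi2|t|,\qquad I=I_1,\qquad J=I_0-I .
$$
Thus $I(t)=t\arctan t-\frac12\log(1+t^2)$. On $[0,\infty)$, the function $J$ is increasing and concave, with $J'(t)=\arctan(1/t)$. The difference $J-I$ is concave there, has its maximum $\log2$ at $t=1$, and is negative at $t=3$. Both $J$ and $J-I$ are $\frac\pi2$-Lipschitz.

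We assign a rate function to each family.

| Family $\phi$ | Order | Rate $R_\phi$ |
|---|---|---|
| $G$ | none | $I$ |
| $M_\nu$ | $\nu$ fixed ($\theta=0$), or $\nu=\theta n+O(1)$ with $\theta>0$ | $I+I_\theta$ |
| $Q_\beta$ | $\beta=\theta n+O(1)$ with $\theta\ge1$ | $I+I_\theta$ |
| $W_\ell$ | $\ell=\theta n+O(1)$ with $\theta\ge1$ | $I+I_\theta-2I_{(1+3\theta)/2}$ |

**Theorem 4.** *For any two families $\psi,\phi$ in the table, as $d\to\infty$,*
$$
\kappa_0(\psi\to\phi)=d^{O(1)}e^{\Lambda d/2},\qquad
\Lambda=\max_{t\ge0}\ \min_{0\le u\le t}\big[R_\phi(u)+J(t-u)-R_\psi(t)\big].
$$

**Proposition 5.** *The following hold for all large $d$.*

(a) *Order the families as follows: Wendland with any $\theta\ge1$, then Gaussian, then Matérn by strictly decreasing $\theta\ge0$. If $\phi$ precedes $\psi$, then $\kappa_0(\psi\to\phi)=d^{O(1)}$ and $\kappa_0(\phi\to\psi)\ge e^{cd}$. For Matérn and inverse multiquadric families with the same $\theta$, $\kappa_0=d^{O(1)}$ in both directions.*

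(b) *If $\phi$ is a Matérn or inverse multiquadric kernel of order $d/2+O(1)$, then*
$$
\kappa_0(G\to\phi)=d^{O(1)}\Big(\frac{\Phi^5}{4}\Big)^{d/4},\qquad\Phi=\frac{1+\sqrt5}2 .
$$

(c) *Uniformly for $\nu\ge d+\gamma$,*
$$
c\,\frac{d^2}\nu-C\log d\ \le\ \log\kappa_0(G\to M_\nu)\ \le\ C\,\frac{d^2}\nu+C\log d .
$$

Part (b) concerns the lowest orders considered in the examples of [13], and gives growth of about $1.29^d$. Part (c) shows that, among orders $\nu\ge d+\gamma$, the cost $\kappa_0(G\to M_\nu)$ is polynomial exactly when $\nu\gtrsim d^2/\log d$.

### 3.3. Finite accuracy

For $x_0\in D$ and $\varepsilon\ge0$, let
$$
K_\sigma(\varepsilon)=\inf\Big\{\|u\|_\phi:\ \sup_D|u-\psi_{x_0,\sigma}|\le\varepsilon\sigma^\gamma\Big\}. \tag{3.3}
$$

**Theorem 6.** *Let $\psi=G$ and $\phi=M_\nu$ with $\nu>\gamma/2$ fixed. There are $\varepsilon_0,C>0$, depending only on $\nu$ and $\gamma$, with the following property. If $e^{-\pi d/4}\le\varepsilon\le\varepsilon_0$ and $\tau=\frac2\pi\log\frac1\varepsilon$, then for all sufficiently small $\sigma$,*
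$$
\tau^{-C}\ \le\ \frac{K_\sigma(\varepsilon)}{\varepsilon^{-1}\exp(-d\,I(2\tau/d))}\ \le\ \tau^{C}.
$$

Since $d\,I(2\tau/d)\le2\tau^2/d$, the cost is $\varepsilon^{-1+o(1)}$ when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$. At $\varepsilon=e^{-\pi d/4}$ the denominator equals $2^{d/2}$, in agreement with Theorem 2. The same target has Gaussian network norm at most one.

## 4. A Symbol Calculus for Radial Kernels

### 4.1. Fractional Laplacians of complex order

Let $f\in B^s_{1,1}(\mathbb R^d)$ be real and radial. Then $|\xi|^\gamma\widehat f$ is integrable. Put $v=\log(|\xi|^2/2)$, and let $p_f\in L^1(\mathbb R)$ be the density of the image of $(2\pi)^{-d}e^{\gamma v/2}\widehat f(\xi)\,d\xi$ under $\xi\mapsto v$. The *symbol* of $f$ is
$$
m_f(\tau)=\int p_f(v)e^{i\tau v}\,dv=\big(-\tfrac12\Delta\big)^{\gamma/2+i\tau}f(0).
$$

Write $a=2\log\sigma$ and $b=\log(|y|^2/2)$. The mean of $e^{i\xi\cdot y}$ over the directions of $y$ is $S(v+b)$, where $S(v)={}_0F_1(;n;-e^v)$. We have $|S|\le1$ and $S(-\infty)=1$. The average of $f_{y,\sigma}$ over the directions of $y$ therefore has the density
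$$
p_f(v+a)\,S(v+b). \tag{4.1}
$$
The classical Mellin transform of the Bessel function reads
$$
\int_{\mathbb R}S(v)e^{zv}\,dv=\frac{\Gamma(n)\Gamma(z)}{\Gamma(n-z)},\qquad0<\operatorname{Re}z<\frac{d-1}4 . \tag{4.2}
$$
Accordingly, set
$$
j(\eta)=\frac{\Gamma(n)\Gamma(-i\eta)}{\Gamma(n+i\eta)},\qquad
w(\eta)=\frac{\Gamma(n)\,|\Gamma(1-i\eta)|}{(1+|\eta|)\,|\Gamma(n+i\eta)|}.
$$
The weight $w$ is even, $w(0)=1$, and $w\asymp|j|$ for $|\eta|\ge1$.

In the product (4.1), a frequency $\tau$ arises from a frequency $\omega$ of the kernel and a frequency $\tau-\omega$ of the sphere of centers. This leads to
$$
A_\phi(\tau)=\int|m_\phi(\omega)|\,w(\tau-\omega)\,d\omega,\qquad
B_\phi(\tau)=\sup_\omega|m_\phi(\omega)|\,w(\tau-\omega).
$$

For $L\ge1$, call a function on $\mathbb R$ *$L$-tame* if it equals $e^h$, where $h$ is smooth, $|\operatorname{Re}h'|\le L$ and $|h''|\le L$.

**Assumption 7.** The symbol $m_\phi$ is integrable and $L$-tame.

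**Theorem 8.** *If $\phi$ and $\psi$ satisfy Assumptions 1 and 7, then*
$$
c\,\sup_\tau\frac{|m_\psi(\tau)|}{A_\phi(\tau)}\ \le\ \kappa_0(\psi\to\phi)\ \le\ C\int\frac{|m_\psi(\tau)|}{B_\phi(\tau)}\,d\tau,
$$
*where $c,C>0$ depend only on $L$.*

### 4.2. Evaluation of the symbols

Put $z=\gamma/2+i\tau$. Polar coordinates and the mixture representations give
$$
m_G=\frac{\Gamma(n+z)}{\Gamma(n)},\qquad
m_{M_\nu}=m_G\,\frac{\nu^z\Gamma(\nu-z)}{\Gamma(\nu)},\qquad
m_{Q_\beta}=m_G\,\frac{2^z\Gamma(\beta+z)}{\Gamma(\beta)} .
$$

For the Wendland kernel, $(-\frac12\Delta)^zW_\ell(0)$ is analytic for $-n<\operatorname{Re}z<\ell-n$. For small $-\operatorname{Re}z>0$, Fourier inversion and (4.2) give
$$
\frac{\Gamma(n)\Gamma(-z)}{\Gamma(n+z)}\,\big(-\tfrac12\Delta\big)^zW_\ell(0)=2^{z+1}\int_0^1W_\ell(\rho)\rho^{-2z-1}\,d\rho .
$$
By Fubini's theorem, the right side is a constant multiple of $2^z\,\mathrm B(-z,\ell)\,\mathrm B(2\ell-2z,\lfloor n\rfloor+\ell+2)$, where $\mathrm B$ is the beta function. Set $\alpha=(3\ell+\lfloor n\rfloor+2)/2$. The duplication formula and the value $1$ at $z=0$ yield
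$$
m_{W_\ell}=m_G\,2^z\,\frac{\Gamma(\ell+\frac12-z)}{\Gamma(\ell+\frac12)}\,
\frac{\Gamma(\alpha)\Gamma(\alpha+\frac12)}{\Gamma(\alpha-z)\Gamma(\alpha+\frac12-z)} .
$$

For $h(\tau)=\log\Gamma(a\pm i\tau)$ with $a>0$, we have
$$
|\operatorname{Re}h'|=\sum_{k\ge0}\frac{|\tau|}{(a+k)^2+\tau^2}\le\frac\pi2+\frac1{2a},\qquad|h''|\le\sum_{k\ge0}\frac1{(a+k)^2}.
$$
Hence each family in the table is $L$-tame with $L$ independent of $d$. The same holds uniformly for $M_\nu$ with $\nu\ge d+\gamma$. It also follows that $\log w$, $\log A_\phi$ and $\log B_\phi$ are Lipschitz with an absolute constant.

For $a$ bounded away from zero, Stirling's formula gives
$$
\frac{|\Gamma(a+i\tau)|}{\Gamma(a)}\asymp\Big(1+\frac{\tau^2}{a^2}\Big)^{-1/4}e^{-aI(\tau/a)} . \tag{4.3}
$$
In particular, all four symbols are integrable. The exponent $aI(\tau/a)$ equals $nI_{a/n}(\tau/n)$, and its derivative in $a$ is $-\frac12\log(1+\tau^2/a^2)$. A bounded change of $a$ therefore changes it by $O(\log(2+|\tau|))$, and by $O(1)$ if $|\tau|\lesssim a$. For the families in the table we obtain
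$$
|m_\phi(\tau)|=m_\phi(0)\,(2+|\tau|)^{O(1)}e^{-nR_\phi(\tau/n)},\qquad m_\phi(0)=d^{O(1)}, \tag{4.4}
$$
$$
w(\eta)\asymp\Big(\frac1n+\frac1{1+|\eta|}\Big)^{1/2}e^{-nJ(\eta/n)} . \tag{4.5}
$$
For the Gaussian, and for fixed $\nu$, we have more precisely
$$
|m_G(\tau)|\asymp n^{\gamma/2}e^{-nI(\tau/n)}\quad(|\tau|\le n),\qquad
|m_{M_\nu}(\tau)|\lesssim n^{\gamma/2}(1+|\tau|)^\nu e^{-\pi|\tau|/2}\quad(\tau\in\mathbb R). \tag{4.6}
$$

## 5. Concluding Remarks

The kernel independence established in [13] cannot be improved to an equivalence with subexponential constants. For Matérn kernels of fixed order, the optimal constant has order $\sqrt d\,2^{d/2}$. For narrow neurons the loss is one-sided, and it is present at finite accuracy. The direction agrees with the preference for Gaussian over Matérn kernels reported in [13], although asymptotic estimates in $d$ do not decide experiments in dimension at most four.

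Our estimates concern the $\ell^1$ penalty and give no lower bound on the number of neurons when the weights are unrestricted. Apart from (3.1), our upper bounds concern neurons of vanishing radius, and we have not quantified how small the radius must be. The corresponding costs for radii comparable to $\sigma_{\max}$ remain to be determined.

## Appendix A. Proof of Theorem 8

The proof rests on four lemmas, two for each inequality. We first collect some tools.

Write $h^\vee(v)=\frac1{2\pi}\int h(\tau)e^{-i\tau v}\,d\tau$ and $\|h\|_*=\|h^\vee\|_{L^1}$. This norm is submultiplicative and is invariant under translations and under multiplication by $e^{ic\tau}$ for real $c$. It satisfies $\|h\|_*\lesssim\|h\|_{L^2}+\|h'\|_{L^2}$.

Fix an even smooth function $\vartheta$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{k\in\mathbb Z}\vartheta_k=1$, where $\vartheta_t=\vartheta(\cdot-t)$. Let $m$ be $L$-tame. Removing the linear part of the phase at $t$ and applying the last inequality gives
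$$
\|m\vartheta_t\|_*\lesssim|m(t)|,\qquad\|\vartheta_t/m\|_*\lesssim\frac1{|m(t)|},\qquad\|\vartheta_t/j\|_*\lesssim\frac1{w(t)} . \tag{A.1}
$$
For the third bound, note that $1/j(\eta)$ is $-i\eta$ times the tame function $\Gamma(n+i\eta)/(\Gamma(n)\Gamma(1-i\eta))$. If a further factor $F$ is inserted on the left, the same bounds hold with the additional factor $\|F\|_{C^1[t-1,t+1]}$.

For a Schwartz function $h$ with $h(0)=0$, we have
$$
\int h^\vee(b)\,S(v+b)\,db=\frac1{2\pi}\int h(\eta)j(\eta)e^{i\eta v}\,d\eta . \tag{A.2}
$$
To see this, insert the factor $e^{\delta(v+b)}$ on the left, apply Fubini's theorem and (4.2), and let $\delta\downarrow0$. The zero of $h$ cancels the pole of $j$, so dominated convergence applies.

Finally, write $\langle T,f\rangle=\int_{\mathbb R^d}Tf$. If $T$ is a Schwartz function with $\widehat T(\xi)=e^{\gamma v/2}P(v)$, then (4.1) gives
$$
\langle T,f_{y,\sigma}\rangle=\int P(v)\,p_f(v+a)\,S(v+b)\,dv . \tag{A.3}
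$$

**Lemma 9.** *Let $\phi,\psi$ be admissible. Let $T$ be a Schwartz function with $|\langle T,\phi_{y,\sigma}\rangle|\le A$ for all $y\in\mathbb R^d$ and $\sigma>0$. Then the quantity (3.3) satisfies*
$$
\liminf_{\sigma\to0}K_\sigma(\varepsilon)\ge\frac{|\langle T,\psi\rangle|-\varepsilon\|T\|_{L^1}}A .
$$
*In particular, $\kappa_0(\psi\to\phi)\ge|\langle T,\psi\rangle|/A$.*

*Proof.* Let $T^\sigma=\sigma^{-s}T((\cdot-x_0)/\sigma)$. A change of variables gives
$$
\langle T^\sigma,f_{y,\sigma'}\rangle=\langle T,f_{(y-x_0)/\sigma,\,\sigma'/\sigma}\rangle,\qquad\|T^\sigma\|_{L^1}=\sigma^{-\gamma}\|T\|_{L^1}.
$$
Since $T$ decays rapidly, $\delta_\sigma:=\int_{D^c}|T^\sigma|$ tends to zero as $\sigma\to0$.

Let $\sigma\le\sigma_{\max}$, and suppose that $u=\int\phi_{y,\sigma'}\,d\mu$ satisfies the constraint in (3.3). On $\mathbb R^d$ we have $|u|\le\sigma_{\max}^\gamma\|\phi\|_\infty\|\mu\|$. Splitting $\langle T^\sigma,\psi_{x_0,\sigma}-u\rangle$ over $D$ and $D^c$ gives
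$$
|\langle T,\psi\rangle|\le A\|\mu\|+\varepsilon\|T\|_{L^1}+\delta_\sigma\sigma_{\max}^\gamma\big(\|\phi\|_\infty\|\mu\|+\|\psi\|_\infty\big).
$$
Solve for $\|\mu\|$ and let $\sigma\to0$. ∎

**Lemma 10.** *Under the assumptions of Theorem 8, write $m_\psi=e^h$. For each $\tau_0\in\mathbb R$ there is a Schwartz function $T$ such that*
$$
|\langle T,\psi\rangle|\gtrsim|m_\psi(\tau_0)|,\qquad
\sup_{y,\sigma}|\langle T,\phi_{y,\sigma}\rangle|\lesssim A_\phi(\tau_0),\qquad
\|T\|_{L^1}\lesssim\frac{e^{\gamma\operatorname{Im}h'(\tau_0)/2}}{w(\tau_0)} .
$$
*The first two constants depend only on $L$, and the third on $L$ and $\gamma$.*

*Proof.* Set
$$
q(\tau_0+u)=e^{-Lu^2-h'(\tau_0)u},\qquad P(v)=\int q(\tau)e^{i\tau v}\,d\tau,\qquad\widehat T(\xi)=e^{\gamma v/2}P(v).
$$
The function $P$ is a modulated Gaussian. Hence $\widehat T$ vanishes to infinite order at the origin, and $T$ is a Schwartz function.

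By (A.3),
$$
\langle T,\psi\rangle=\int q\,m_\psi\,d\tau=m_\psi(\tau_0)\int e^{-Lu^2+r(u)}\,du,\qquad|r(u)|\le\frac{Lu^2}2 .
$$
Since $|e^r-1|\le e^{|r|}-1$, the last integral differs from $\sqrt{\pi/L}$ by at most $(\sqrt2-1)\sqrt{\pi/L}$. This proves the first bound.

For the second bound, we claim that
$$
\Big|\int e^{i\tau v}p_\phi(v+a)S(v+b)\,dv\Big|\lesssim A_\phi(\tau)\qquad\text{for all }\tau,a,b. \tag{A.4}
$$
After a translation, we may take $a=0$. By (A.1) and the integrability of $m_\phi$, the series
$$
e^{i\tau v}p_\phi(v)=\sum_k\big(m_\phi(\tau+\cdot)\,\vartheta_k\big)^\vee(v)
$$
converges in $L^1$. Its $k$th term contributes at most $C|m_\phi(\tau+k)|\,w(k)$ to (A.4). For $|k|\le1$ this follows from (A.1) and $|S|\le1$. For $|k|\ge2$ it follows from (A.2). Since $\log|m_\phi|$ and $\log w$ are Lipschitz, the sum of these bounds is comparable to $A_\phi(\tau)$. This proves (A.4), and the case $y=0$ follows by letting $b\to-\infty$.

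Now use (A.3) and integrate (A.4) against $|q|$. The bounds $|q(\tau_0+u)|\le e^{-Lu^2+L|u|}$ and $A_\phi(\tau_0+u)\le e^{C|u|}A_\phi(\tau_0)$ give the second assertion.

For the third bound, a shift of contour gives $\widehat T(\xi)=\int\tilde q(\tau)e^{i\tau v}\,d\tau$, where $\tilde q(\tau)=q(\tau+i\gamma/2)$. The function $g=2\pi\tilde q/j$ is a Schwartz function and vanishes at $0$. By (A.2),
$$
\widehat T(\xi)=\int g^\vee(b)S(v+b)\,db .
$$
Thus $T$ is a superposition of uniform probability measures on spheres, and $\|T\|_{L^1}\le\|g\|_*$. The function $\tilde q$ has linear phase, and
$$
|\tilde q(\tau_0+u)|=\exp\Big(\frac{L\gamma^2}4+\frac\gamma2\operatorname{Im}h'(\tau_0)-Lu^2-u\operatorname{Re}h'(\tau_0)\Big).
$$
Therefore (A.1) gives $\|g\vartheta_k\|_*\lesssim e^{\gamma\operatorname{Im}h'(\tau_0)/2}e^{-L(k-\tau_0)^2/2}/w(k)$. Summing over $k$ completes the proof. ∎

The next lemma shows that the restriction $\sigma\le\sigma_{\max}$ costs nothing for narrow targets.

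**Lemma 11.** *Let $\phi$ be admissible and $f\in L^1(\mathbb R^d)$. Suppose that $\widehat f=\int\widehat{\phi_{y,\sigma}}\,d\mu$ almost everywhere, where $\mu$ is a finite signed measure on $\mathbb R^d\times(0,\infty)$. Then*
$$
\limsup_{\delta\to0}\ \sup_x\|f_{x,\delta}\|_\phi\le\|\mu\| .
$$

*Proof.* The dimension is fixed throughout this proof. Put
$$
u=\int_{\delta\sigma\le\sigma_{\max}}\phi_{x+\delta y,\,\delta\sigma}\,d\mu(y,\sigma),\qquad r=f_{x,\delta}-u .
$$
Then $\|u\|_\phi\le\|\mu\|$. By dominated convergence,
$$
\|r\|_{L^1}\le\delta^s\|f\|_{L^1}+\|\phi\|_{L^1}\int_{\delta\sigma\le\sigma_{\max}}(\delta\sigma)^s\,d|\mu|\ \longrightarrow\ 0 .
$$

Let $\Delta_k$, $k\in\mathbb Z$, be the homogeneous Littlewood–Paley blocks. Since $s=d+\gamma$ and $\phi\in B^s_{1,1}$, scaling shows that $\sum_k2^{ks}\|\Delta_k\phi_{y,\sigma}\|_{L^1}\le C_\phi$ for all $y$ and all $\sigma>0$. Comparing Fourier transforms, $\Delta_kr$ is the integral of $\Delta_k\phi_{x+\delta y,\delta\sigma}$ over $\{\delta\sigma>\sigma_{\max}\}$. Hence
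$$
\sum_k2^{ks}\|\Delta_kr\|_{L^1}\le C_\phi\,|\mu|(\{\sigma>\sigma_{\max}/\delta\})\ \longrightarrow\ 0 .
$$
Thus $r\to0$ in $B^s_{1,1}(\mathbb R^d)$, uniformly in $x$. By [13, Theorem 3], $\|r\|_\phi\to0$ uniformly in $x$ as well. ∎

**Lemma 12.** *Let $\phi$ satisfy Assumptions 1 and 7, and let $f\in B^s_{1,1}(\mathbb R^d)$ be real and radial. Then, with a constant depending only on $L$,*
$$
\limsup_{\delta\to0}\ \sup_x\|f_{x,\delta}\|_\phi\lesssim\sum_{k\in\mathbb Z}\frac{\|m_f\vartheta_k\|_*}{B_\phi(k)} .
$$

*Proof.* We may assume that the sum is finite. Since $B_\phi$ is bounded, $p_f=\sum_k(m_f\vartheta_k)^\vee$ in $L^1$. We seek a representation
$$
p_f(v)=\iint p_\phi(v+a)S(v+b)\,d\lambda(a,b). \tag{A.5}
$$

Fix $k$, and choose $\omega,\eta$ with $\omega+\eta=k$ and $|m_\phi(\omega)|w(\eta)\ge B_\phi(k)/2$. The convolution theorem and (A.2) give
$$
e^{-i\omega v}\vartheta^\vee(v)=\int(\vartheta_\omega/m_\phi)^\vee(-a)\,p_\phi(v+a)\,da,\qquad
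e^{-i\eta v}\vartheta^\vee(v)=\int(\vartheta_{-\eta}/j)^\vee(b)\,S(v+b)\,db .
$$
Multiplying these identities represents $e^{-ikv}\vartheta^\vee(v)^2$ in the form on the right of (A.5). By (A.1), the representing measure has total variation $\lesssim1/B_\phi(k)$.

The represented function is $\Theta_k^\vee$, where $\Theta_k=\frac1{2\pi}(\vartheta*\vartheta)(\cdot-k)$. Since $\vartheta*\vartheta$ is smooth and positive on $(-2,2)$,
$$
(m_f\vartheta_k)^\vee=(m_f\vartheta_k/\Theta_k)^\vee*\Theta_k^\vee,\qquad\|m_f\vartheta_k/\Theta_k\|_*\lesssim\|m_f\vartheta_k\|_* .
$$
A translation in $v$ shifts $a$ and $b$ together, so this convolution preserves the form (A.5). Summing over $k$ and taking real parts gives (A.5) with $\|\lambda\|\lesssim\sum_k\|m_f\vartheta_k\|_*/B_\phi(k)$.

Define $\mu$ from $\lambda$ by setting $\sigma=e^{a/2}$ and distributing $y$ uniformly on the sphere $|y|^2=2e^b$. By (4.1), identity (A.5) says that $\widehat f=\int\widehat{\phi_{y,\sigma}}\,d\mu$, with convergence in $L^1(|\xi|^\gamma d\xi)$. Lemma 11 completes the proof. ∎

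*Proof of Theorem 8.* Lemmas 9 and 10 give the lower bound. Lemma 12 with $f=\psi$, together with (A.1), gives the upper bound $C\sum_k|m_\psi(k)|/B_\phi(k)$. This sum is comparable to the stated integral because $\log|m_\psi|$ and $\log B_\phi$ are Lipschitz. ∎

## Appendix B. Proof of Theorem 2

Write $M=M_\nu$.

*Lower bound in (3.1).* The function $J$ is nonnegative, and it is concave and increasing on $[0,\infty)$. Therefore $J(1-u)\ge J(1)(1-|u|)$ for all real $u$. Also, $(1+|n-\omega|)^{-1}\le(1+|\omega|)/(1+n)$. By (4.5),
$$
w(n-\omega)\lesssim n^{-1/2}e^{-nJ(1)}\,(1+|\omega|)^{1/2}e^{J(1)|\omega|}.
$$
Since $J(1)=\frac\pi4+\frac12\log2<\frac\pi2$, integration against (4.6) gives
$$
A_M(n)\lesssim n^{\gamma/2}\,n^{-1/2}e^{-nJ(1)} .
$$
Theorem 8 with $\tau=n$, and (4.6), now yield
$$
\kappa_0(G\to M)\gtrsim\sqrt n\,e^{n(J(1)-I(1))}=\sqrt n\,2^n .
$$

*Upper bound in (3.1).* Put $k=|\xi|^2/2$ and $N=n+\nu$. The mixture representation gives
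$$
\widehat G=(2\pi)^ne^{-k},\qquad\widehat M=(2\pi)^n\,\frac{\nu^\nu\Gamma(N)}{\Gamma(\nu)}\,(\nu+k)^{-N}.
$$
Let $\mathcal H$ consist of the two rays $\arg\zeta=\pm\pi/4$, oriented upward. Hankel's formula for $1/\Gamma$ gives, for $x>0$,
$$
\frac{x^Ne^{-x}}{\Gamma(N+1)}=\frac1{2\pi i}\int_{\mathcal H}e^{-\zeta x}(1-\zeta)^{-N-1}\,d\zeta .
$$
Taking $x=\nu+k$, we obtain
$$
\frac{\widehat G}{\widehat M}=\frac{e^\nu\Gamma(\nu)}{\nu^\nu}\,\frac N{2\pi i}\int_{\mathcal H}e^{-\zeta k}\,e^{-\zeta\nu}(1-\zeta)^{-N-1}\,d\zeta .
$$

The function $e^{-\zeta k}$ is the Fourier transform of $(2\pi\zeta)^{-n}e^{-|y|^2/(2\zeta)}$, whose $L^1$ norm is $(\cos\arg\zeta)^{-n}=2^{n/2}$. On $\mathcal H$ we have $|e^{-\zeta\nu}|\le1$ and $|1-\zeta|^2=\frac12+(|\zeta|-2^{-1/2})^2$. Hence $G=g*M$ for a real function $g$ with
$$
\|g\|_{L^1}\lesssim N\,2^{n/2}\int_{\mathbb R}\Big(\frac12+r^2\Big)^{-(N+1)/2}dr\lesssim N\,2^{n/2}\,2^{N/2}N^{-1/2}\lesssim\sqrt n\,2^n .
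$$
Since $G_{y,\sigma}=\int M_{y+\sigma y',\,\sigma}\,g(y')\,dy'$, it follows that $\kappa(G\to M)\le\|g\|_{L^1}$. Together with $\kappa_0\le\kappa$, this proves (3.1).

*Proof of (3.2).* With $\Sigma^2=Z_\nu/\nu$ we have $M=\mathbb E[\Sigma^{-\gamma}G_{0,\Sigma}]$. Lemma 11 gives
$$
\kappa_0(M\to G)\le\mathbb E\,\Sigma^{-\gamma}=\frac{m_M(0)}{m_G(0)},
$$
which is the value in (3.2).

For the reverse inequality, take $P(v)=e^{-v^2/R}$ in (A.3). Since $p_G\ge0$, we have $|\langle T,G_{y,\sigma}\rangle|\le m_G(0)$. Moreover, $\langle T,M\rangle\to m_M(0)$ as $R\to\infty$. Lemma 9 completes the proof. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 5

Each rate function in the table is even, vanishes at zero, is nondecreasing on $[0,\infty)$, and satisfies $R(t)\ge2\log(1+|t|)-C$. Only the Wendland case needs comment. For $t>0$ and $\theta\ge1$,
$$
R_W'(t)=\arctan t+\arctan\frac t\theta-2\arctan\frac{2t}{1+3\theta}\ge0,
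$$
and $R_W'(t)=2\theta/t+O(t^{-3})$ as $t\to\infty$. In addition,
$$
\arctan\frac t\theta<2\arctan\frac t{2\theta}\le2\arctan\frac{2t}{1+3\theta},
$$
so $R_W(t)<R_G(t)$ for $t>0$.

We use the following elementary bound. Suppose that $F$ is continuous on a closed interval, possibly unbounded, and that $F(u)\ge\log(1+|u|)-C$ there. Then, for large $n$,
$$
\int(2+n|u|)^{C}e^{-nF(u)}\,du\le d^{O(1)}e^{-n\min F}. \tag{C.1}
$$
Indeed, $nF\ge(n-n_0)\min F+n_0F$ for $n\ge n_0$, and a fixed large $n_0$ makes the remaining integral converge.

*Proof of Theorem 4.* Let
$$
E_\phi(t)=\min_u\,[R_\phi(u)+J(t-u)].
$$
By monotonicity, the minimum is attained between $0$ and $t$. The function $E_\phi$ is even and Lipschitz, and $E_\phi\le J\le1+\log(1+|t|)$. Thus $R_\psi-E_\phi\ge\log(1+|t|)-C$, and $\Lambda=\max(E_\phi-R_\psi)$ is attained at some $t_*\ge0$.

By (4.4), (4.5) and (C.1), we have $A_\phi(nt_*)\le d^{O(1)}e^{-nE_\phi(t_*)}$. The lower bound follows from Theorem 8 and (4.4).

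For the upper bound, take $\omega=nu$ in the definition of $B_\phi(nt)$, where $u$ is a minimizer with $|u|\le|t|$. This gives
$$
\frac{|m_\psi(nt)|}{B_\phi(nt)}\le d^{O(1)}(2+n|t|)^{C}e^{n(E_\phi(t)-R_\psi(t))}.
$$
Apply Theorem 8 and (C.1) with $F=R_\psi-E_\phi$. ∎

*Proof of Proposition 5.* (a) If $R_\phi\le R_\psi$, then $E_\phi\le R_\phi\le R_\psi$, with equality at $t=0$. Hence $\Lambda=0$ for the conversion $\psi\to\phi$. Along the stated order, the rate functions increase strictly at every $t>0$. This proves the polynomial bounds.

Suppose now that $\phi$ precedes $\psi$. It suffices to find $t>0$ with $E_\psi(t)>R_\phi(t)$. If $R_\psi'(0+)=0$, then $u\mapsto R_\psi(u)+J(t-u)$ decreases on $[0,t]$ for small $t$. Thus $E_\psi(t)=R_\psi(t)>R_\phi(t)$. Otherwise $\psi$ is a Matérn kernel of fixed order. Then $R_\psi'\ge\pi/2\ge J'$ on $(0,\infty)$, so $E_\psi=J$. Since $J'(0+)=\pi/2$ and $R_\phi'(0+)=0$, small values of $t$ work again.

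(b) Here $R_\phi=2I$ and $R_\psi=I$. For $0\le t\le1$, we have $E_\phi(t)-I(t)\le I(1)<0.44$.

For $t>1$, the derivative of $2I(u)+J(t-u)$ is negative at $u=0$ and positive near $u=t$. It vanishes in $(0,t)$ only if $u<1$ and $u^2-2tu+1=0$. The minimizer is therefore $u_t=t-\sqrt{t^2-1}$, and substitution gives
$$
E_\phi(t)=t\arcsin\frac1t-\log(2u_t),\qquad E_\phi'(t)=\arcsin\frac1t .
$$
Thus $E_\phi-I$ is concave on $(1,\infty)$. Its maximum occurs where $\arcsin(1/t)=\arctan t$, that is, at $t^2=\Phi$. There $u_t=\Phi^{-3/2}$ and $1+t^2=\Phi^2$, so the maximum is $\frac52\log\Phi-\log2$. This number exceeds $0.5$, and hence equals $\Lambda$.

(c) Write $M=M_\nu$ and $r=|m_M/m_G|$. The function $r(\omega)$ decreases in $|\omega|$. By (4.3), uniformly for $\nu\ge d+\gamma$ and $|\omega|\le3n$,
$$
e^{-C\omega^2/\nu}\lesssim r(\omega)\lesssim e^{-c\omega^2/\nu}.
$$

In the upper bound of Theorem 8, use $B_M(\tau)\ge|m_M(\tau)|$ for $|\tau|\le3n$. This range contributes at most $Cn\,e^{Cn^2/\nu}$. For $|\tau|>3n$, use $B_M(\tau)\ge m_M(0)w(\tau)$. By concavity, $(J-I)(t)\le-c|t|$ for $|t|\ge3$, so (4.4) and (4.5) bound this contribution by $d^{O(1)}$.

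For the lower bound, note that $F(u)=I(u)+J(1-u)$ decreases strictly for $u<1$ and increases for $u>1$. Split the integral defining $A_M(n)$ at $\omega=n/2$ and apply (C.1). This gives
$$
A_M(n)\le d^{O(1)}\big(e^{-nF(1/2)}+r(n/2)\,e^{-nF(1)}\big)\le d^{O(1)}e^{-nI(1)-cn^2/\nu}.
$$
The claim follows from (4.6) and Theorem 8. ∎

## Appendix D. Proof of Theorem 6

Write $M=M_\nu$. The assumptions give $\tau\le n$, and $\tau$ is large if $\varepsilon_0$ is small. The denominator in the theorem equals $e^{n(J-I)(\tau/n)}$.

*Lower bound.* Apply Lemma 10 at $\tau_0=\tau-\log\tau$. For the Gaussian,
$$
\operatorname{Im}h'(\tau_0)=\operatorname{Re}\frac{\Gamma'}{\Gamma}\Big(n+\frac\gamma2+i\tau_0\Big)\le\log n+C .
$$
By (4.5), (4.6) and $I+J=I_0$,
$$
\varepsilon\|T\|_{L^1}\lesssim e^{-\pi\tau/2}\,n^{\gamma/2}\tau^{1/2}e^{nJ(\tau_0/n)}\lesssim\tau^{(1-\pi)/2}\,|m_G(\tau_0)| .
$$
For small $\varepsilon_0$, this is at most $\frac12|\langle T,G\rangle|$.

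To estimate $A_M(\tau_0)$, split the integral at $|\omega|=\tau_0$. In the inner range, the Lipschitz bound for $J$ gives
$$
\frac\pi2|\omega|+nJ\Big(\frac{\tau_0-\omega}n\Big)\ge nJ(\tau_0/n).
$$
In the outer range, use $w\lesssim1$ and $\pi\tau_0/2\ge nJ(\tau_0/n)$. Together with (4.5) and (4.6), these estimates yield
$$
A_M(\tau_0)\lesssim\tau^{\nu+1}n^{\gamma/2}e^{-nJ(\tau_0/n)} .
$$
Lemma 9 now gives $\liminf_{\sigma\to0}K_\sigma(\varepsilon)\gtrsim\tau^{-\nu-1}e^{n(J-I)(\tau_0/n)}$. Replacing $\tau_0$ by $\tau$ loses at most a factor $\tau^{\pi/2}$.

*Upper bound.* Let $\tau_1=\tau+C_1$, where $C_1$ is chosen below, and put
$$
f=\int G_{0,e^{a/2}}\,\chi(a)\,da,\qquad\chi(a)=e^{-a^2}\,\frac{\sin(\tau_1a)}{\pi a} .
$$
Then $f$ is real and radial, and it belongs to $B^s_{1,1}(\mathbb R^d)$.

For fixed $x$, let $H(a)=\exp(-a^2+\gamma a/2-e^{-a}|x|^2/2)$. Then
$$
G(x)=H(0)=\frac1{2\pi}\int_{\mathbb R}\widehat H,\qquad f(x)=\frac1{2\pi}\int_{-\tau_1}^{\tau_1}\widehat H .
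$$
On the strip $|\operatorname{Im}a|\le\pi/2$ we have $\operatorname{Re}e^{-a}\ge0$. Shifting the contour to its boundary gives $|\widehat H(\omega)|\lesssim e^{-\pi|\omega|/2}$, uniformly in $x$ and $d$. Hence $\|G-f\|_\infty\le\varepsilon$ for a suitable constant $C_1$, and therefore $K_\sigma(\varepsilon)\le\|f_{x_0,\sigma}\|_M$.

The symbol of $f$ is
$$
m_f(\omega)=m_G(\omega)\,\frac1{2\sqrt\pi}\int_{-\tau_1}^{\tau_1}e^{-(\omega-u)^2/4}\,du .
$$
By (A.1), $\|m_f\vartheta_k\|_*\lesssim|m_G(k)|\,e^{-(|k|-\tau_1)_+^2/8}$. Moreover, $B_M(k)\ge m_M(0)w(k)$ and $m_M(0)\asymp m_G(0)$. Lemma 12, (4.4) and (4.5) give
$$
\limsup_{\sigma\to0}K_\sigma(\varepsilon)\lesssim\sum_k(2+|k|)^C\exp\Big(n(J-I)(k/n)-\frac{(|k|-\tau_1)_+^2}8\Big).
$$
The even function $J-I$ increases on $[0,1]$ and is $\frac\pi2$-Lipschitz. Since $\tau\le n$,
$$
n(J-I)(k/n)\le n(J-I)(\tau/n)+\frac\pi2(|k|-\tau)_+ .
$$
The sum is therefore at most $\tau^Ce^{n(J-I)(\tau/n)}$. After increasing $C$, the bounds on the lower and upper limits give the stated inequalities for all sufficiently small $\sigma$. ∎
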